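# Implicit Bias of Steepest Descent at the Edge of Stability: Euclidean Rigidity and Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, gradient descent minimizes the logistic loss and maximizes the margin whatever its constant stepsize (Wu et al., 2023). With small stepsizes, the same holds for steepest descent in every norm, a family that includes sign descent and spectral descent. We determine the norms for which the restriction on the stepsize can be dropped. In dimension at least three, steepest descent converges for all stepsizes and all separable datasets *if and only if* the norm comes from an inner product. Every other norm already fails at a stepsize bounded by an absolute constant. Likewise, normalized steepest descent maximizes the margin for all stepsizes only in the inner-product case. For polyhedral norms and generic data, we identify what replaces the max-margin solution: as the stepsize grows, the limit direction approaches a Nash equilibrium of an explicit game between the samples. On $n$ high-dimensional Gaussian samples, sign descent with a large stepsize drives the loss to zero but attains only a $1/\sqrt n$ fraction of the maximum margin.

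## 1 Introduction

*Steepest descent* (SD) extends gradient descent (GD) by measuring steps in a general norm. The $\ell_1$ norm gives greedy coordinate descent. The $\ell_\infty$ and spectral norms give the memoryless versions of Adam and Muon (Bernstein and Newhouse, 2024). For small stepsizes, one inequality governs all of these methods.

**Lemma (Descent lemma for logistic regression).** *Let $L$ be the average logistic loss on samples of dual norm at most $1$. An SD step from $w$ to $w_+$ with stepsize $\eta$ satisfies*
$$L(w_+)\le L(w)-\eta\,(1-\eta/8)\,\|\nabla L(w)\|_*^2 .$$

For $\eta<8$ the gradients therefore tend to zero, and on separable data so does the risk. The implicit bias is just as uniform: small-stepsize SD maximizes the margin in its own norm (Gunasekar et al., 2018).

Neural networks are usually trained beyond the reach of the descent lemma, at the *edge of stability* (EoS). This has been observed for GD (Cohen et al., 2021) and for non-Euclidean SD (Islamov et al., 2026). Wu, Braverman and Lee (2023) asked whether convergence in this regime is accidental. They proved that for GD on separable logistic regression it is not: every constant stepsize gives vanishing risk and the same limit direction. By a counterexample with the exponential loss, they also showed that the choice of loss matters. Their analysis leaves the role of the geometry open, and in their setting a large stepsize has no effect on the final classifier. This raises two questions:

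> *Does indifference to the stepsize belong to the classification problem, or to the geometry of the optimizer? When a large stepsize does change the classifier, which classifier does it select?*

**Contributions.** We answer the first question for all norms on $\mathbb R^d$ with $d\ge3$. Each of the two conclusions of Wu et al. (2023) *characterizes* Euclidean geometry. SD converges for every stepsize only if the norm is Euclidean, and normalized SD maximizes the margin for every stepsize only if the norm is Euclidean. We answer the second question for polyhedral norms, which include sign descent. There, a large stepsize replaces the max-margin problem by an equilibrium problem.

We also obtain the following.

1. The supremum of the stepsizes that work on all separable data in the dual unit ball is infinite for Euclidean norms and at most an absolute constant for all others. For the $\ell_1$, $\ell_\infty$ and spectral norms it equals $8$, so the descent lemma is sharp.
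2. For every $\ell_p$ norm with $p\neq2$, the failure persists on an open set of datasets, stepsizes and initializations.
3. Convergence for every stepsize returns when the dual norm is nearly Euclidean on the span of the data. The implicit bias can change even then.

## 2 Related Works

**Large stepsizes in logistic regression.** After Wu et al. (2023), Wu et al. (2024) used the perceptron argument of Novikoff (1962) to show that large stepsizes accelerate GD. Later work covers the perceptron limit (Tyurin, 2025), adaptive stepsizes (Zhang et al., 2025), other losses (Bao et al., 2025), several classes (Musat and Boumal, 2026), and the length of the unstable phase (Crawshaw and Liu, 2026; Wen et al., 2026; Gong and Li, 2026). These results are Euclidean, and Theorem 4.1 shows that their any-stepsize guarantees cannot be carried over to any other norm. Meng et al. (2024) construct stable cycles of GD on *non-separable* data. We show that a non-Euclidean norm allows such cycles to be moved onto separable data.

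**Implicit bias in general norms.** Margin maximization is known for SD with small stepsizes (Gunasekar et al., 2018; Nacson et al., 2019) and for normalized SD with vanishing stepsizes (Fan et al., 2025). The closest precedent for our negative results concerns one norm. AdaBoost, which is $\ell_1$ descent with line search, can miss the maximum margin (Rudin et al., 2004), and shrinking its steps repairs this (Telgarsky, 2013).

Other departures are caused by sampling. Baek et al. (2025) and Li et al. (2026) show that batch size one changes the bias of Adam and of normalized SD. Karimireddy et al. (2019) and Li et al. (2026) give examples in which sign updates are trapped on a line, a device that we reuse in Appendix B.1. Our methods use the exact full gradient of a smooth loss.

**Non-Euclidean edge of stability.** Islamov et al. (2026) define sharpness for general norms, observe the EoS in networks, and analyze quadratics. Zaika and Shumaylov (2026) show that non-Euclidean descent can have several stability thresholds. Our question is global, and concerns a loss on which GD has no threshold at all.

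## 3 Preliminaries

We absorb the labels into the features and write the dataset as $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed. It is *separable* if some $w$ has $\langle x_i,w\rangle>0$ for all $i$. With $\sigma(z)=1/(1+e^{-z})$, the risk and the negative gradient are
$$L(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-\langle x_i,w\rangle}\big),\qquad g(w)=\frac1n\sum_{i=1}^n\sigma(-\langle x_i,w\rangle)\,x_i .$$
Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The set of steepest directions for $g$ is $U(g)=\arg\max_{\|u\|\le1}\langle g,u\rangle$, which is the subdifferential of the dual norm at $g$. Writing $g_t=g(w_t)$ and choosing $u_t\in U(g_t)$, we study
$$w_{t+1}=w_t+\eta\,\|g_t\|_*\,u_t \tag{SD}$$
and its normalized form
$$w_{t+1}=w_t+\eta\,u_t. \tag{NSD}$$
A *run* is any sequence that obeys the update. If the norm is strictly convex, $w_0$ determines the run. *Sign descent* is NSD in $\ell_\infty$, with $\operatorname{sign}(0)=1$. The margin of $w\ne0$ is $\gamma(w)=\min_i\langle x_i,w\rangle/\|w\|$. We set $\gamma(0)=0$ and $\gamma^*=\max_w\gamma(w)$.

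A norm is *Euclidean* if it comes from an inner product, so that SD is GD with a fixed preconditioner. It is *polyhedral* if its unit ball is a polytope, and *smooth* if it is differentiable away from $0$. We say that $f$ *norms* $w$ if $\|f\|_*=1$ and $\langle f,w\rangle=\|w\|$. A norm is smooth exactly when each $w\neq0$ is normed by only one $f$, or equivalently when the dual norm is strictly convex.

For a smooth norm, let $J(w)=\nabla\tfrac12\|w\|^2$. This map is continuous, $J(sw)=sJ(w)$ for all real $s$, and $J(w)/\|w\|$ norms $w$. Consequently,
$$\Delta\text{ is an SD step at }w\iff J(\Delta)=\eta\,g(w). \tag{1}$$

We use the following classical theorem (Kakutani, 1939; see also Amir, 1986).

**Fact 3.1 (Kakutani).** *A real normed space of finite dimension at least three is Euclidean if every two-dimensional subspace is the range of a linear projection of norm one.*

### 3.1 Bent Triples

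The three steps of a cycle of period three are linearly dependent. The next lemma shows that, outside Euclidean geometry, the gradients producing them need not be.

**Lemma 3.2 (Bent triples).** *Let $d\ge3$, let the norm be smooth and non-Euclidean, and let $c\in(0,1)$. There is a unit vector $a$ such that every neighborhood of $a$ contains $p,q$ for which $J(p)$, $J(q)$ and $J(cp+(1-c)q)$ are linearly independent.*

*Proof.* Suppose not. By homogeneity, every nonzero point is the center of a closed ball on which all such triples are dependent. Shrink the ball so that $\langle J(p),q\rangle>0$ for all $p,q$ in it. Put $r=cp+(1-c)q$.

We claim that $J(r)$ is a nonnegative combination of $J(p)$ and $J(q)$. If these two are parallel, one functional norms both $p$ and $q$. It then norms $r$, and the claim holds.

Otherwise write $J(r)=\alpha J(p)+\beta J(q)$. Let $y=q-\lambda p$ with $\lambda=\langle J(p),q\rangle/\|p\|^2>0$. The convex function $s\mapsto\|p+sy\|^2$ has zero derivative at $0$. Both $q$ and $r$ are positive multiples of points $p+sy$ with $s>0$, so $\langle J(q),y\rangle\ge0$ and $\langle J(r),y\rangle\ge0$. If $\langle J(q),y\rangle=0$, the function is constant on $[0,1/\lambda]$. Then $\|q\|=\lambda\|p\|$ and $J(p)/\|p\|$ norms $q$, which we have excluded. Hence $\beta=\langle J(r),y\rangle/\langle J(q),y\rangle\ge0$. By symmetry $\alpha\ge0$.

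Now fix any $y\neq0$ and let $C_y=\{p:\langle J(p),y\rangle\ge0\}$. By the claim, its intersection with each of the balls is a closed set stable under $(p,q)\mapsto cp+(1-c)q$, and is therefore convex.

Let $Y$ be a hyperplane complementary to $y$. For $p\in Y$, let $m(p)$ be the smallest minimizer of $s\mapsto\|p+sy\|$. Then
$$C_y=\{p+sy:\ p\in Y,\ s\ge m(p)\}.$$
The function $m$ is positively homogeneous and locally bounded. Also $m(p)+m(-p)\le0$, because $-m(-p)$ is the largest minimizer.

For linearly independent $p,q\in Y$, the part of $C_y$ above the segment $[p,q]$ is closed, connected and locally convex. Every such set is convex by the Tietze–Nakajima theorem (Tietze, 1928). Thus $m(p+q)\le m(p)+m(q)$. Since $\dim Y\ge2$, each $p\ne0$ has an independent partner $q$, and
$$m(q)\le m(p+q)+m(-p)\le m(q)+m(p)+m(-p).$$
So $m$ is odd. Being odd, positively homogeneous and subadditive, it is linear. Hence $p+sy\mapsto p+m(p)y$ is a projection of norm one with kernel $\mathbb Ry$.

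This projection preserves every three-dimensional subspace $X$ that contains $y$. The adjoint of its restriction is a norm-one projection of $X^*$ onto the annihilator of $y$, and every plane of $X^*$ arises in this way. By Fact 3.1, every such $X$ is Euclidean. The parallelogram law then holds on $\mathbb R^d$, a contradiction. ∎

## 4 Main Results

Our first theorem classifies the geometries that tolerate every stepsize.

**Theorem 4.1 (Euclidean rigidity).** *For a norm on $\mathbb R^d$ with $d\ge3$, the following are equivalent.*

- **(A)** *The norm is Euclidean.*
- **(B)** *For every separable dataset and every $\eta>0$, every run of SD from $w_0=0$ has $L(w_t)\to0$.*
- **(C)** *For every separable dataset and every $\eta>0$, every run of NSD from $w_0=0$ has $\gamma(w_t)\to\gamma^*$.*

That (A) implies (B) and (C) is essentially known and is contained in Proposition 4.7. The converses follow from the next two theorems. All remaining proofs are in the appendices.

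**Theorem 4.2 (Failure of convergence).** *There is an absolute constant $\eta_0$ such that the following hold for every $d\ge3$ and every non-Euclidean norm on $\mathbb R^d$.*

- **(A)** *Suppose the norm is not smooth. For every $\eta>8$, there is a separable dataset of two samples with $\|x_i\|_*\le1$ on which every run of SD from $0$ has $\gamma(w_t)\le0$ for all $t$.*
- **(B)** *Suppose the norm is smooth. For every $\eta\ge\eta_0$, there is a separable dataset of three samples with $\|x_i\|_*\le1$ on which a run of SD from $0$ has period three and $\gamma(w_t)\le0$ for all $t$.*
- **(C)** *Suppose the norm is either polyhedral, or smooth, strictly convex and $C^2$ on a dense open set. There is an open set of triples (dataset, $\eta$, $w_0$), including one with $w_0=0$, for which the data are separable and SD converges to a cycle that contains a point of negative margin.*

**A gap in the critical stepsize.** Part (A) covers $\ell_1$, $\ell_\infty$, and the spectral norm on matrices with at least two rows and two columns. It matches the descent lemma. Part (B) shows that the critical stepsize is discontinuous in the norm: it is infinite for $\ell_2$ and at most $\eta_0$ for $\ell_{2+\varepsilon}$, however small $\varepsilon>0$ is. Part (C) covers $\ell_p$ for every $p\in[1,\infty]\setminus\{2\}$.

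**Theorem 4.3 (Failure of margin maximization).** *Let $d\ge3$ and let the norm be non-Euclidean.*

- **(A)** *Suppose the norm is not smooth. For every $\eta>0$, there is a separable dataset of two samples on which every run of NSD from $0$ has $\gamma(w_t)\le0$ for all $t$. For each $\mu\in[0,1)$, the same statement holds with $g_t$ replaced by the momentum $\sum_{s\le t}\mu^{t-s}g_s$.*
- **(B)** *Suppose the norm is smooth. There are a separable dataset with two distinct samples and a constant $c>0$ such that, for all sufficiently large $\eta$, every run of NSD from $0$ satisfies*
$$L(w_t)\le e^{-c\eta t}\qquad\text{and}\qquad\limsup_{t\to\infty}\gamma(w_t)\le\gamma^*-c .$$

**The implicit bias of a large stepsize.** In part (B) the risk vanishes, but the differences between the margins oscillate forever and alter the classifier. We next describe this effect on general data.

Let the norm be polyhedral, with vertex set $V$. Let NSD choose $u_t\in V\cap U(g_t)$ by a fixed rule that depends only on $g_t$. Call a dataset *generic* if

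- each $U(x_i)$ is a single vertex $v_i$, and
- $\langle x_i-x_j,\lambda\rangle\neq0$ whenever $i\ne j$ and $\lambda\neq0$ is an integer combination of vertices.

Lebesgue-almost every dataset is generic. Define
$$K_{ij}=\langle x_i,v_j\rangle,\qquad v(p)=\sum_{i=1}^np_iv_i .$$
A probability vector $p$ is an *equilibrium* if it is supported on $\arg\min_i(Kp)_i$. These are the symmetric Nash equilibria of the two-player game with cost matrix $K$, and at least one exists (Nash, 1951).

**Theorem 4.4 (The bias is an equilibrium).** *Fix a polyhedral norm, a generic separable dataset and $\varepsilon>0$. For all sufficiently large $\eta$, every run of NSD with $L(w_t)\to0$, from any initialization, has the following properties.*

- **(A)** *If $0\notin\operatorname{conv}\{v_1,\dots,v_n\}$ and $w_t/\|w_t\|$ converges, then the limit is within $\varepsilon$ of $v(p)/\|v(p)\|$ for some equilibrium $p$.*
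- **(B)** *If $q^\top Kq>0$ for all $q\ne0$ with $\sum_iq_i=0$, then the equilibrium $p^*$ is unique and*
$$\limsup_{t\to\infty}\Big\|\frac{w_t}{\eta t}-v(p^*)\Big\|\le\varepsilon .$$

**Comparison to the max-margin solution.** By duality, a max-margin direction is a steepest direction for an average of support vectors. An equilibrium direction is an average of steepest directions for its own support vectors. For sign descent, a large stepsize thus replaces
$$\operatorname{sign}\Big(\sum_ip_ix_i\Big)\qquad\text{by}\qquad\sum_ip_i\operatorname{sign}(x_i),$$
where the sign on the left is read as a subdifferential. In a Euclidean norm, $U$ is linear up to scale, and the two descriptions give the same direction. This explains why the effect cannot be seen in the setting of Wu et al. (2023).

**Corollary 4.5 (Gaussian data).** *Fix $n\ge2$ and $\varepsilon>0$, and draw $x_1,\dots,x_n$ independently from $\mathcal N(0,I_d)$. With probability tending to one as $d\to\infty$, the following holds for all $\eta$ above a data-dependent threshold. From every initialization, sign descent has $L(w_t)\to0$ and*
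$$\limsup_{t\to\infty}\Big|\frac{\gamma(w_t)}{\gamma^*}-\frac1{\sqrt n}\Big|\le\varepsilon .$$

With suitably decaying stepsizes, the same ratio tends to $1$ (Fan et al., 2025).

**Which games occur.** The matrix $K$ need not be symmetric, so the dynamics need not optimize anything. In fact, sign descent can reproduce fictitious play (Brown, 1951) in any symmetric game with positive integer costs.

**Proposition 4.6 (Simulation of fictitious play).** *Let $B$ be an $m\times m$ matrix of positive integers, $m\ge2$. There is a dataset of $2m$ samples with the following property. For all sufficiently large $\eta$, sign descent from $0$ has $L(w_t)\to0$, and $m$ fixed coordinates of $w_{2r+1}/\eta$ form a vector $\alpha(r)$ with*
$$\alpha(0)=(1,\dots,1),\qquad\alpha(r+1)=\alpha(r)+2e_j\ \text{ for some }j\in\arg\min_i\,(B\alpha(r))_i .$$
*For a suitable $3\times3$ matrix $B$, the direction $w_t/\|w_t\|_\infty$ has no limit.*

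**When convergence survives.** The failures in Theorem 4.2 require a margin that is small compared with the non-Euclidean distortion seen by the data.

**Proposition 4.7 (Nearly Euclidean data).** *Let a subspace $E$ contain a separable dataset and carry a Euclidean norm $|\cdot|$ with $|g|\le\|g\|_*\le(1+\varepsilon)|g|$ on $E$. Let*
$$\gamma_0=\frac{\min\{|g|:g\in\operatorname{conv}\{x_1,\dots,x_n\}\}}{\max_i|x_i|}.$$
*If $\varepsilon\le\gamma_0^6/50$, then every run of SD or NSD, with any stepsize and initialization, has $L(w_t)\to0$. If the norm itself is Euclidean, then also $\gamma(w_t)\to\gamma^*$.*

## 5 Techniques Overview

Wu et al. (2023) split GD into a bounded motion on non-separable features and a monotone motion along the max-margin direction. Outside Euclidean geometry, the first motion can cancel or deflect the second.

**Step 1: a non-separable cycle.** We find three numbers on which one-dimensional GD follows a cycle $0\to1\to c\to0$. All norms agree on a line up to scale, so this cycle and its stepsize work for every norm. This is the source of the absolute constant $\eta_0$.

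**Step 2: bending the cycle.** We open the cycle into a thin triangle. By (1), its sides prescribe three gradients, and by Lemma 3.2 these can be made linearly independent. The implicit function theorem supplies three nearby samples with exactly those gradients. The samples must then be linearly independent, and hence separable.

**Step 3: one sample at a time.** Once the data are separated, the gradient is dominated by the sample of smallest margin, unless two margins are within a constant of each other. Away from such near ties, NSD is fictitious play. For a fixed horizon and $\eta\to\infty$, this observation resembles the perceptron limit of Tyurin (2025). The implicit bias requires the opposite order of limits, so near ties must be controlled for all time.

**Step 4: near ties are rare.** For smooth norms, we design a dataset on which the orbit is repelled from near ties. For polyhedral norms, genericity prevents a pair of samples from being nearly tied twice in a short period. The remaining near ties have small density and disappear in a continuous-time limit.

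## 6 Conclusion

For separable logistic regression in dimension at least three, Euclidean norms are the only ones for which convergence and implicit bias are both independent of the stepsize. For polyhedral norms, a large stepsize has an implicit bias of its own, described by a Nash equilibrium.

Three questions remain open. We have not determined the best $\eta_0$. The stepsize threshold in Theorem 4.4 depends on arithmetic properties of the data, and we give no polynomial bound on it. Finally, that theorem does not cover non-polyhedral norms or momentum.

## Appendix A: Nearly Euclidean Geometry

*Proof of Proposition 4.7.* We use a perturbed perceptron argument, following Novikoff (1962) and Wu et al. (2024). Rescale the data, iterates and stepsize so that $\max_i|x_i|=1$. Let $(\cdot,\cdot)$ be the inner product of $E$. For $w\in\mathbb R^d$, define $\bar w\in E$ by $(x,\bar w)=\langle x,w\rangle$ for all $x\in E$. Let $e$ be the unit vector along the shortest point of $\operatorname{conv}\{x_i\}$. Then $(x_i,e)\ge\gamma_0$ for all $i$, and $\min_i(x_i,\bar w)\le\gamma_0|\bar w|$ for all $w$.

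Let $z_i=\langle x_i,w_t\rangle$, and let $q_t=\sum_ip_ix_i$, where $p$ is the probability vector with $p_i\propto\sigma(-z_i)$. We have $|\bar u_t|\le1+\varepsilon$ and $(q_t/|q_t|,\bar u_t)\ge1$. Hence
$$\big|\bar u_t-q_t/|q_t|\big|\le\delta:=\sqrt{3\varepsilon}<\gamma_0^3/4 .$$
Since $\gamma_0\le|q_t|\le1$, both methods take the form
$$\bar w_{t+1}=\bar w_t+a_t(q_t+r_t),\qquad|r_t|\le\delta,$$
with $a_t>0$ bounded. The sums $A_t=\sum_{s<t}a_s$ diverge. Otherwise $\bar w_t$ would converge, which would bound $\|g_t\|_*$ and $a_t$ away from zero.

First, $(\bar w_t,e)\ge(\gamma_0-\delta)A_t-O(1)$, so $|\bar w_t|\to\infty$. Next, let $m=\max\{0,\min_iz_i\}$. Then $p_i\le2e^{-(z_i-m)}$, which gives
$$(q_t,\bar w_t)=m+\sum_ip_i(z_i-m)\le\gamma_0|\bar w_t|+n .$$
Expanding $|\bar w_{t+1}|^2$ yields
$$|\bar w_{t+1}|\le|\bar w_t|+a_t\Big(\gamma_0+\delta+\frac{n+2a_t}{|\bar w_t|}\Big).$$
So $|\bar w_t|\le(\gamma_0+\delta+o(1))A_t$. Combining the two bounds,
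$$\limsup_{t\to\infty}\Big|\frac{\bar w_t}{|\bar w_t|}-e\Big|^2\le\frac{4\delta}{\gamma_0+\delta}<\gamma_0^2 .$$
All margins therefore tend to infinity, and $L(w_t)\to0$. For a Euclidean norm, take $E=\mathbb R^d$ and $\varepsilon=0$. Then $|\bar w_t|=\|w_t\|$ and $\gamma(w_t)\to\gamma_0=\gamma^*$. ∎

## Appendix B: Cycles on Separable Data

### B.1 Non-Smooth Norms

Choose a unit vector $a$ normed by two distinct functionals $f\pm\psi$. Then $\langle f,a\rangle=1$, $\langle\psi,a\rangle=0$, and $\|f+r\psi\|_*=1$ for $|r|\le1$. For $|\beta|<|\alpha|$ and $u\in U(\alpha f+\beta\psi)$, we have
$$\|\alpha f+\beta\psi\|_*=|\alpha|,\qquad\langle f,u\rangle=\operatorname{sign}\alpha,\qquad\langle\psi,u\rangle=0. \tag{2}$$
Indeed, for $\alpha>0$ the affine function $r\mapsto\langle f+r\psi,u\rangle$ is at most $1$ on $[-1,1]$ and equals $1$ at an interior point. The case $\alpha<0$ is symmetric.

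For $0<\varepsilon<\theta<1$, take
$$x_1=f+\varepsilon\psi,\qquad x_2=-\theta f+\varepsilon\psi .$$
These samples lie in the dual unit ball. They are linearly independent, hence separable. If $\langle\psi,w\rangle=0$ and $\langle f,w\rangle=z$, the margins are $z$ and $-\theta z$, so $\gamma(w)\le0$. At such a point,
$$g(w)=G(z)f+\beta\psi,\qquad0<\beta<\varepsilon,\qquad G(z)=\tfrac12\big[\sigma(-z)-\theta\sigma(\theta z)\big].$$

*Proof of Theorem 4.2(A).* The quantity $G(0)+G(\eta G(0))$ is positive at $\theta=0$. As $\theta\uparrow1$, we have $G(0)\downarrow0$ and $G'(0)\to-1/4$, so it equals $G(0)(2-\eta/4+o(1))<0$. Choose $\theta\in(0,1)$ at which it vanishes, and take $\varepsilon<\min\{\theta,G(0)\}$. By (2) and induction, $\langle\psi,w_t\rangle=0$, and $\langle f,w_t\rangle$ alternates between $0$ and $\eta G(0)$. ∎

*Proof of Theorem 4.3(A).* The quantity $G(0)+G(\eta)$ is positive at $\theta=0$ and negative at $\theta=1$. Choose a zero, and take $\varepsilon<\min\{\theta,(1-\mu)^2G(0)\}$. Suppose that up to time $t$, $\langle\psi,w_s\rangle=0$ and $\langle f,w_s\rangle$ alternates between $0$ and $\eta$. The $f$-coefficient of the momentum is then
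$$(-1)^t\,G(0)\,\frac{1-(-\mu)^{t+1}}{1+\mu}.$$
Its absolute value is at least $(1-\mu)G(0)$, while the $\psi$-coefficient is at most $\varepsilon/(1-\mu)$. By (2), the alternation continues. ∎

*Proof of Theorem 4.2(C) for polyhedral norms.* Take $a$ to be a vertex, and take $f$ in the open cone $C=\{g:U(g)=\{a\}\}$. Choose $\theta$ with $G(0)+G(1)=0$, and let $\eta=1/G(0)$. For small $\varepsilon$ we have $g(0)\in C$ and $g(a)\in-C$.

Near $0$ and $a$, and for all nearby data, SD is the map $w\mapsto w+\eta\langle g(w),a\rangle a$. On the line $w_0+\mathbb Ra$, this is a one-dimensional map that depends smoothly on the data, $\eta$ and $w_0$. At our parameters it is $z\mapsto z+\eta G(z)$, which has the cycle $\{0,1\}$.

Let $h(z)=-\eta G'(z)=\frac\eta2[\sigma'(z)+\theta^2\sigma'(\theta z)]$. This function is decreasing and strictly concave on $[0,1]$, and $\int_0^1h=2$. Therefore $h(0)\ge2$ and $h(0)+h(1)<4$. Also $h(1)\ge4\sigma'(1)h(0)>1$. So the multiplier $(h(0)-1)(h(1)-1)$ lies in $(0,1)$. The cycle persists under small perturbations and continues to attract $z=0$. Its point near $a$ misclassifies $x_2$. ∎

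### B.2 Smooth Norms

Let $\chi(z)=\sigma(-z)(1-z\sigma(z))$, the derivative of $z\sigma(-z)$.

**Lemma B.1 (A nondegenerate cycle on the line).** *There are $\xi\in\mathbb R^3$ with $\xi_2<0$, $c\in(0,1)$ and $\lambda>0$ with the following properties. Let $G(z)=\frac13\sum_i\xi_i\sigma(-\xi_iz)$ and $(z_0,z_1,z_2)=(0,1,c)$. Then*
$$\lambda G(0)=1,\qquad\lambda G(1)=-(1-c),\qquad\lambda G(c)=-c,$$
*and the matrices $S=[\sigma(-\xi_iz_s)]_{s,i}$ and $S'=[\chi(\xi_iz_s)]_{s,i}$ are invertible.*

*Proof.* Take $\xi=(\alpha b,-b,1)$ with $(\alpha,c)\in[4,6]\times[\frac14,\frac34]$. As $b\to\infty$, uniformly on this rectangle,
$$\frac3b\big[G(0)+G(1)+G(c)\big]\to\frac{\alpha-5}2,\qquad\frac3b\big[cG(0)+G(c)\big]\to\frac{c(\alpha-1)}2-1 .$$
The first limit has opposite strict signs on the sides $\alpha=4$ and $\alpha=6$. The second has opposite strict signs on the sides $c=\frac14$ and $c=\frac34$. By the Poincaré–Miranda theorem, the two left sides have a common zero for large $b$, and these zeros tend to $(5,\frac12)$. Setting $\lambda=1/G(0)$ gives the three identities.

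Along these zeros, $S$ and $S'$ converge to matrices with columns
$$(\tfrac12,0,0),\qquad(\tfrac12,1,1),\qquad(\tfrac12,F(1),F(\tfrac12)),$$
where $F(z)$ is $\sigma(-z)$ or $\chi(z)$, respectively. Both functions are strictly decreasing on $[0,1]$, so both limits are invertible. Fix a large $b$. ∎

*Proof of Theorem 4.2(B).* Take $\xi,c,\lambda$ from Lemma B.1 and $a$ from Lemma 3.2. Let $f=J(a)$. For $p,q$ near $a$, set $r=cp+(1-c)q$. By (1), the cycle $0\to r\to cp\to0$ is a run with stepsize $\lambda$ exactly when
$$\lambda g(0)=J(r),\qquad\lambda g(r)=-(1-c)J(q),\qquad\lambda g(cp)=-cJ(p). \tag{3}$$

Regard (3) as a system of equations for $(x_1,x_2,x_3)$. At $p=q=a$, it is solved by $x_i=\xi_if$. Perturb $x_i$ by $\alpha_if+b_i$, where $\langle b_i,a\rangle=0$. To first order, $g(z_sa)$ changes by
$$\frac13\sum_{i=1}^3\big(S'_{si}\,\alpha_if+S_{si}\,b_i\big).$$
This linear map is invertible. Apply the implicit function theorem with the evaluation points and the right sides of (3) as parameters. Since $J$ is continuous, (3) has a solution near $(\xi_if)_i$ for all $p,q$ near $a$.

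Choose $p,q$ as in Lemma 3.2. The three gradients in (3) are linearly independent and lie in the span of $x_1,x_2,x_3$. So the samples are linearly independent, hence separable. For $p,q$ close enough to $a$, both $r$ and $cp$ misclassify $x_2$, and $\|x_i\|_*\le R:=2\max_i|\xi_i|$.

Finally, replacing $(x_i,w_t,\lambda)$ by $(x_i/s,\,sw_t,\,\lambda s^2)$ maps runs to runs. Taking $s\ge R$ proves the claim with $\eta_0=\lambda R^2$, which depends only on Lemma B.1. ∎

### B.3 Attracting Cycles for Smooth Norms

*Proof of Theorem 4.2(C) in the smooth case.* Here $J$ is a homeomorphism. Let $W$ be the set of points near which $J$ is $C^1$ with positive definite derivative. It is an open symmetric cone. It is also dense: otherwise the derivative would be singular on an open set, whose image under $J$ would be open and, by Sard's theorem, null.

Apply Lemma 3.2 with $c=1/3$. Perturb $p,q$ so that $p$, $q$ and $r=(p+2q)/3$ lie in $W$. The vectors
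$$g^{0}=J(r),\qquad g^{1}=-\tfrac23J(q),\qquad g^{2}=-\tfrac13J(p)$$
remain linearly independent.

**Step 1: four main samples.** Put $y_1=g^0$, $y_2=g^2$ and $y_3=g^1-g^2$. As $p,q\to a$, these tend to $f$, $-f/3$ and $-f/3$, where $f=J(a)$. By independence, there is $z\in\mathbb R^d$ with
$$\langle y_1,z+\tfrac19a\rangle=\langle y_2,z+\tfrac29a\rangle=\langle y_3,z+\tfrac23a\rangle=0 .$$
For $p,q$ near $a$, the inner products with $y_1,y_2,y_3$ have the following signs.

| Point | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|
| $\omega_0=z$ | $-$ | $+$ | $+$ |
| $\omega_1=z+r$ | $+$ | $-$ | $-$ |
| $\omega_2=z+p/3$ | $+$ | $-$ | $+$ |
| $\omega_*=z+a/6$ | $+$ | $+$ | $+$ |

As $p,q\to a$, we have $y_1+3y_2\to0$ while $\langle y_1+3y_2,z\rangle\to1/9$. Hence $\|z\|\to\infty$. We may therefore fix $p,q$ so that $y_4=2J(z)-y_1-y_2-y_3$ has positive inner product with all four points.

**Step 2: stabilizing samples.** Choose a basis $b_1,\dots,b_d$ with $\langle b_k,\omega_*\rangle>0$. Let $P_s$ be the derivative of $J^{-1}$ at $g^s$, which is positive definite. Set
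$$H_s=\sum_k\sigma'(\langle b_k,\omega_s\rangle)\,b_kb_k^\top,\qquad M=\sum_{s=0}^2P_sH_s .$$
If every $b_k$ is multiplied by $\varepsilon\to0$, then $M/\varepsilon^2$ tends to a product of two positive definite matrices. So we can fix the basis so that all eigenvalues of $M$ have positive real part.

**Step 3: the cycle.** Use the $n=d+4$ samples $ny_i$ and $b_k/\eta$. They are separated by $\omega_*$. In the variable $\omega=w/\eta$, SD is the map $\omega\mapsto\omega+J^{-1}(\hat g(\omega))$, where
$$\hat g(\omega)=\sum_{i=1}^4\sigma(-n\eta\langle y_i,\omega\rangle)\,y_i+\frac1{n\eta}\sum_{k=1}^d\sigma(-\langle b_k,\omega\rangle)\,b_k .$$
Consider the map from $(y_1,\dots,y_4)$ to $(\hat g(0),\hat g(\omega_0),\hat g(\omega_1),\hat g(\omega_2))$. As $\eta\to\infty$, it converges in $C^1$ near our choice to the invertible linear map
$$\Big(\tfrac12\textstyle\sum_iy_i,\ \ y_1,\ \ y_2+y_3,\ \ y_2\Big).$$
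At our choice, this limit equals $(J(z),g^0,g^1,g^2)$. For large $\eta$, an $o(1)$ change of the $y_i$ attains these values exactly and preserves all the signs above. SD then moves from $0$ to $\omega_0$ and cycles through $\omega_0,\omega_1,\omega_2$.

The main samples contribute exponentially little to the derivative of $\hat g$ on the cycle. So the derivative of the three-step map is $I-M/(n\eta)+O(\eta^{-2})$, whose spectral radius is below $1$ for large $\eta$. The cycle thus persists under small changes of the data and stepsize, and it attracts a fixed neighborhood of $\omega_0$. By continuity of $J^{-1}$, the first step still lands in that neighborhood. Separability and the signs in the table are open conditions. ∎

## Appendix C: A Suboptimal Direction for Smooth Norms

*Proof of Theorem 4.3(B).* Write $N=\|\cdot\|_*$. This norm is strictly convex and non-Euclidean.

**Step 1: a bad plane.** By Fact 3.1, some plane is not the range of a norm-one projection for $N$. Such planes form an open set, because limits of norm-one projections are norm-one projections. Since $N$ is differentiable almost everywhere, Fubini's theorem gives one such plane $E$ at almost every point of which $N$ is differentiable.

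Let $\mathcal G\subset E\setminus\{0\}$ consist of the points at which $N$ is differentiable and $N|_E$ has a second-order Taylor expansion. Convex functions have such expansions almost everywhere (Alexandrov's theorem), so $\mathcal G$ is a dense cone in $E$. Let $u(g)=\nabla N(g)$ on $\mathcal G$. By strict convexity, $u$ maps linearly independent pairs to linearly independent pairs.

We claim that there are independent $f_1,f_2\in\mathcal G$ with $N(f_i)=1$ and $N(f_1-f_2)\le\frac14$, and a point $f\in\mathcal G$ strictly between them, such that
$$u(f)\notin\operatorname{span}\{u(f_1),u(f_2)\}.$$
Otherwise, cover the unit circle of $E$ by short overlapping arcs with endpoints in $\mathcal G$. The spans agree on overlaps, so $u(\mathcal G)$ lies in a single plane $F$. For $g\in\mathcal G$ and $y\in F^\perp$,
$$N(g+y)\ge\langle g+y,u(g)\rangle=N(g).$$
By density, this holds for all $g\in E$. Thus $E\cap F^\perp=\{0\}$, and the projection onto $E$ along $F^\perp$ has norm one. This contradiction proves the claim.

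**Step 2: the data.** Let $v_i=u(f_i)$. Suppose $J$ mapped the whole segment $[v_1,v_2]$ into $E$. The image would be a path from $f_1$ to $f_2$ in $E\setminus\{0\}$, so it would meet the line $\mathbb Rf$. Some point of the segment would then be parallel to $u(f)$, contrary to Step 1. By continuity, there are therefore coprime positive integers $k,l$ such that
$$v=lv_1+kv_2\quad\text{satisfies}\quad J(v)\notin E .$$

If $g\in[f_1,f_2]$ and $u\in U(g)$, then $\langle f_i,u\rangle\ge N(g)-\frac14\ge\frac12$. Set $x_i=f_i/\langle f_i,v\rangle$. On any dataset made of copies of $x_1$ and $x_2$, each NSD step raises both margins by at least a constant times $\eta$. This proves the risk bound. Since $J(v)\notin E$, some $y\in E^\perp$ has $\|v+y\|<\|v\|$. Adding $y$ leaves both margins unchanged, so $\gamma(v)<\gamma^*$.

Let $h=x_1-x_2$ and $\nu(p)=N(px_1+(1-p)x_2)$. The function $\nu$ is strictly convex, with $\nu'(1)=\langle h,v_1\rangle$ and $\nu'(0)=\langle h,v_2\rangle$. Since $\langle h,v\rangle=0$, there is $\Delta>0$ with
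$$\nu'(1)=k\Delta,\qquad\nu'(0)=-l\Delta .$$
Only finitely many $p\in(0,1)$ have a subgradient in $\Delta\mathbb Z$. Choose the multiplicities $n_1,n_2$ of $x_1,x_2$ so that $n_1/(n_1+n_2)$ is not among them.

**Step 3: a perturbed rotation.** Let $z_t=\langle h,w_t\rangle$. The gradient is a positive multiple of $p_tx_1+(1-p_t)x_2$ for some $p_t\in(0,1)$, and $z_{t+1}-z_t\in\eta\,\partial\nu(p_t)$. The margins are nonnegative, so $p_t/(1-p_t)$ is within a factor of two of $(n_1/n_2)e^{-z_t}$. With $\Lambda=\eta\Delta$, we obtain
$$z_{t+1}=\begin{cases}z_t+k\Lambda-\eta e_t,&z_t<0,\\ z_t-l\Lambda+\eta e_t,&z_t>0,\end{cases}\qquad0<e_t\le Ce^{-|z_t|}. \tag{4}$$
Here $C$ depends only on the data. The upper bound follows from convexity and the second-order expansions of $\nu$ at $0$ and $1$. By strict convexity, for each $\rho$ there is also $c_\rho>0$ such that $e_t\ge c_\rho$ whenever $|z_t|\le\rho+2$.

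**Step 4: the orbit avoids ties.** Fix any $\rho>0$ with $Ce^{-\rho}\le\Delta/8$. Write $z_1=m_1\Lambda+r_1$, where $m_1\in\{-l,\dots,k-1\}$ and $0\le r_1<\Lambda$. By the choice of multiplicities, $r_1/\Lambda$ is bounded away from $0$ and $1$. For large $\eta$, we thus have
$$\rho+2\le r_1\le\Lambda-\rho-2,\qquad\rho+2\le\frac\Lambda4,\qquad\eta c_\rho\ge3,\qquad\zeta:=\eta Ce^{-\Lambda/2}<\frac1{k+l+1}.$$
Define $m_{t+1}=m_t+k$ if $m_t<0$, and $m_{t+1}=m_t-l$ otherwise. Since $k$ and $l$ are coprime, this sequence cycles through all of $\{-l,\dots,k-1\}$. Put $r_t=z_t-m_t\Lambda$. We claim that $r_t\in[\rho,\Lambda-\rho]$ for all $t\ge1$.

While this holds, (4) shows that $r_t$ changes by at most $\Lambda/8$ per step. It increases when $m_t\ge0$, and it decreases by at most $\zeta$ when $r_t\le\Lambda/2$.

Suppose that the first exit is at time $T$, with $r_T<\rho$. Let $s<T$ be the last time with $r_s\ge\rho+2$. Then $r_t\le\Lambda/2$ for $s\le t<T$, so $T-s>2/\zeta>k+l+1$. Some $t$ with $s<t<T$ therefore has $m_t=0$. At that time $z_t=r_t\in[\rho,\rho+2)$, which gives $r_{t+1}\ge\rho+3$. This contradicts the choice of $s$ and $T$. An exit at the upper end is excluded in the same way, using a time with $m_t=-1$.

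**Step 5: the direction.** We now have $|z_t|\ge\rho$ for all $t\ge1$, and $z_t<0$ in exactly $l$ of every $k+l$ consecutive steps. Subdifferentials are upper semicontinuous, and $N$ is differentiable at $x_1$ and $x_2$. So $u_t$ is within $\delta(\rho)$ of $v_1$ when $z_t<0$, and within $\delta(\rho)$ of $v_2$ when $z_t>0$, where $\delta(\rho)\to0$ as $\rho\to\infty$. Hence
$$\limsup_{t\to\infty}\Big\|\frac{w_t}{\eta t}-\frac v{k+l}\Big\|\le\delta(\rho).$$
Since $\gamma(v)<\gamma^*$, fixing a large $\rho$ completes the proof. ∎

## Appendix D: Equilibria

### D.1 Proof of Theorem 4.4

**Step 1: pure steps.** Suppose that all margins at time $t$ are nonnegative, and that the margin of sample $i$ is smaller than every other margin by at least $\rho$. Then $g_t$ is a positive multiple of $x_i+O(e^{-\rho})$. Since $U=\{v_i\}$ near $x_i$, we can fix $\rho$, depending only on the data, so that this forces $u_t=v_i$. Call such a step *pure with index $i$*.

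Because $L(w_t)\to0$, all margins are nonnegative after some time $t_0$. Every later step that is not pure has a *near tie*, meaning that $|\langle x_i-x_j,w_t\rangle|<\rho$ for some $i\neq j$.

**Step 2: near ties are rare.** Let $\delta_k$ be the minimum of $|\langle x_i-x_j,\lambda\rangle|$ over $i\neq j$ and over nonzero sums $\lambda$ of at most $k$ vertices. By genericity, $\delta_k>0$. The iterates are pairwise distinct, since a repetition would make the run eventually periodic and contradict $L(w_t)\to0$. So if $\eta>2\rho/\delta_k$, two near ties of the same pair are more than $k$ steps apart. At most $t_0+n^2(T/k+1)$ of the first $T$ steps are therefore not pure.

**Step 3: a continuous-time limit.** We use a standard passage from fictitious play to best-response dynamics (cf. Benaïm et al., 2005). Suppose that (A) or (B) fails for arbitrarily large stepsizes. Take failing runs with $\eta_k>2\rho/\delta_k$. Choose horizons $T_k\ge k$ so large that the $k$-th run has $t_0\le T_k/k$ and $\|w_0\|/\eta_k\le T_k/k$.

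For $s\in[0,1]$, let $c^k_i(s)$ be the number of pure steps with index $i$ before time $sT_k$, divided by $T_k$. Along a subsequence, $c^k$ converges uniformly to a nondecreasing Lipschitz path $c$ with $c(0)=0$. By Step 2,
$$\sum_ic_i(s)=s,\qquad\frac{w_{\lfloor sT_k\rfloor}}{\eta_kT_k}\to v(c(s))\quad\text{uniformly in }s .$$
If $(Kc(s))_i>\min_j(Kc(s))_j$, then for large $k$ no step near time $sT_k$ is pure with index $i$. So for almost every $s$,
$$\dot c(s)\text{ is a probability vector supported on }\arg\min_i\,(Kc(s))_i. \tag{5}$$

**Step 4: part (A).** Let $\hat w_k$ be the limit direction of the $k$-th run. Choose $T_k$ so large that $w_t/\|w_t\|$ is within $1/k$ of $\hat w_k$ for $t\ge T_k/k$, and pass to a subsequence with $\hat w_k\to\hat w$. For $s>0$, the vector $v(c(s))$ is nonzero by hypothesis, so it is a positive multiple of $\hat w$. The set in (5) is then the same for all $s>0$, and it contains the support of $c(1)$. Thus $c(1)$ is an equilibrium with direction $\hat w$. This contradicts the failure of (A).

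**Step 5: part (B).** Two equilibria $p,p'$ satisfy $(p-p')^\top K(p-p')\le0$, so the equilibrium is unique. Choose $T_k$ so that $w_{T_k}/(\eta_kT_k)$ is at distance more than $\varepsilon$ from $v(p^*)$. As in the theory of stable games (Hofbauer and Sandholm, 2009), we use a gap function:
$$\Psi(s)=p^{*\top}Kc(s)-\min_i\,(Kc(s))_i\ge0,\qquad\Psi(0)=0 .$$
At almost every $s$, the derivative of the minimum equals $(K\dot c)_i$ for each minimizing index $i$. By (5), it equals $\dot c^\top K\dot c$. Therefore
$$\Psi'=-(\dot c-p^*)^\top K(\dot c-p^*)-(\dot c-p^*)^\top Kp^*\le-(\dot c-p^*)^\top K(\dot c-p^*),$$
where the inequality holds because $p^*$ is an equilibrium. Since $\Psi\ge0$, we must have $\dot c=p^*$ almost everywhere. Hence $c(1)=p^*$, which contradicts the choice of $T_k$. ∎

### D.2 Proof of Corollary 4.5

For $d\ge n$, the data are almost surely generic and linearly independent. Let $\kappa=\sqrt{2/\pi}$. By the law of large numbers, in probability as $d\to\infty$,
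$$\frac K{\kappa d}\to I_n,\qquad\frac1{\kappa d}\Big\|\sum_ip_ix_i\Big\|_1\to\|p\|_2 .$$
The second convergence is uniform on the unit sphere, because the left sides have Lipschitz constants bounded in probability. So with probability tending to one, Proposition 4.7 applies with $\gamma_0=1/\sqrt n$, and every run has $L(w_t)\to0$.

Theorem 4.4(B) also applies. The only equilibrium of $I_n$ is uniform, so $p^*$ tends to the uniform vector. With probability tending to one, some coordinate has the same sign in all samples, and then $\|v(p^*)\|_\infty=1$. Hence $\gamma(v(p^*))=(1+o(1))\,\kappa d/n$. On the other hand, the minimax theorem gives
$$\gamma^*=\min_{p\ge0,\ \sum_ip_i=1}\Big\|\sum_ip_ix_i\Big\|_1=(1+o(1))\,\frac{\kappa d}{\sqrt n}.$$
The claim follows from the continuity of $\gamma$ at $v(p^*)$. ∎

### D.3 Proof of Proposition 4.6

Choose orthogonal vectors $h_1,\dots,h_m\in\{\pm1\}^k$ that are also orthogonal to the all-ones vector $\mathbf 1$, for example rows of a Hadamard matrix. Fix an integer $M>\max_{i,j}B_{ij}$. Put $\tau_{i,+}=1$ and $\tau_{i,-}=-i/(m+1)$. For $i\le m$ and $s=\pm1$, define
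$$x_{i,s}=\Big(R;\ \ \Big(\tfrac1k\big(B_{ij}\mathbf 1+sM\,1_{\{j\ne i\}}\,h_i\big)\Big)_{j=1}^m;\ \ \tau_{i,s}\Big)\in\mathbb R^{mk+2}.$$
Take $R$ to exceed the $\ell_1$ norm of the remaining coordinates of every sample by at least $1$. Then each step raises each margin by at least $\eta$. Hence $L(w_t)\to0$, and also $\|w_t\|_\infty=\eta t$.

No sample has a zero coordinate. The vector $v_{j,s}=\operatorname{sign}(x_{j,s})$ has first coordinate $1$, block $j$ equal to $\mathbf 1$, all other blocks equal to $sh_j$, and last coordinate $s$. By orthogonality,
$$\langle x_{i,s},v_{j,s'}\rangle=R+B_{ij}+ss'(m-1)M\,1_{\{i=j\}}+s'\tau_{i,s}.$$

Let $\eta\ge(m+1)\rho$, with $\rho$ as in Step 1 of Appendix D.1. We show by induction that
$$w_{2r+1}/\eta=\big(2r+1;\ \alpha_1(r)\mathbf 1,\dots,\alpha_m(r)\mathbf 1;\ 1\big).$$
The mean of the data is positive in every coordinate, which gives the case $r=0$.

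At time $2r+1$, the margins divided by $\eta$ are $(2r+1)R+(B\alpha)_i+\tau_{i,s}$. Their unique minimizer is $(j,-)$, where $j$ is the largest index minimizing $(B\alpha)_j$, and the gap is at least $1/(m+1)$. So the step is $v_{j,-}$. The margins divided by $\eta$ then become
$$(2r+2)R+(B\alpha)_i+B_{ij}-s(m-1)M\,1_{\{i=j\}} .$$
Their unique minimizer is $(j,+)$, with gap at least $1$, so the next step is $v_{j,+}$. The two steps add $2$ to the first coordinate and $2\cdot\mathbf 1$ to block $j$. This completes the induction.

For the last claim, we use a game of the type introduced by Shapley (1964):
$$B=\begin{pmatrix}2&4&1\\1&2&4\\4&1&2\end{pmatrix}.$$
Suppose that the direction converges. Then $\alpha(r)/(2r)$ tends to a probability vector $p$. An index outside $\arg\min_i(Bp)_i$ is played only finitely often, so $p$ is an equilibrium of $B$. Each round raises $\min_i(B\alpha)_i$ by at most $2B_{jj}=4$. Hence
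$$2\ge\min_i\,(Bp)_i=p^\top Bp=2+\sum_{i<j}p_ip_j ,$$
so $p=e_j$ for some $j$. But column $j$ of $B$ has an entry smaller than $B_{jj}$, so $e_j$ is not an equilibrium. This is a contradiction. ∎
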